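# Unsupervised Adversarial Examples can be Hidden down to the Entropy Limit if PPAD is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised adversarial example (UAE) for an autoencoder is far from a reference sample, yet reconstructs that sample at least as well as the sample itself does. We determine how distant a UAE an efficient attack can be guaranteed to find when it may choose both points. Consider ReLU autoencoders on $[-1,1]^d$ with a fixed compression ratio $\rho>1$, whose encoder and decoder have Lipschitz constants with product at most $L$. Every such model has a UAE at root-mean-square distance at least $\sqrt{1-1/\rho}$. If PPAD is hard for randomized polynomial time, the best distance that a polynomial-time attack can guarantee is $L^{-1/(\rho-1)+o(1)}$ as $L\to\infty$. A single random sample already attains this exponent. The hardness assumption is necessary, and for black-box attacks the same law holds unconditionally. For an arbitrary compact data set and large $L$, we show that the bottleneck needed against query-bounded attacks is the metric entropy divided by $\log L$, up to constants and a term polylogarithmic in $L$. Finally, assuming average-case PPAD hardness and collision-resistant hashing, we construct Lipschitz encoders with $d^{\varepsilon}$ outputs that preserve every efficiently findable distance up to a polynomial factor, down to a subexponentially small scale.

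## 1 Introduction

Most adversarial examples change the output of a model while barely changing its input. Hsu et al. (2022) studied the opposite failure for unsupervised models. For an autoencoder $\Phi$, they call $x'$ a UAE for $x$ if $\|x-\Phi(x')\|\le\|x-\Phi(x)\|$. They search for the UAE least similar to $x$ and use it for data augmentation. Their MinMax algorithm comes with a guarantee of stationarity, which does not say how dissimilar the resulting example is.

A bottleneck forces such examples for two reasons. The first is *dimension*: a continuous map into a space of lower dimension identifies two distant inputs. The second is *entropy*: a Lipschitz model can only distinguish a limited number of codes. The entropy obstruction fades as the Lipschitz constants grow. The dimension obstruction does not, so it appears to rule out accurate, robust compression by any continuous network.

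We show that the dimension obstruction can be hidden from efficient attacks if PPAD, the complexity class of Brouwer fixed points and Nash equilibria, is hard. What remains is the entropy obstruction, with its exact exponent. Table 1 gives the comparison.

| Attacker | UAE distance it can guarantee on every model |
|---|---|
| One random sample | at least $\frac1{10}(30L)^{-1/(\rho-1)}$ |
| $2^{o(d)}$ value and gradient queries | $L^{-1/(\rho-1)+o(1)}$ |
| Polynomial time, given the weights, if PPAD is hard | $L^{-1/(\rho-1)+o(1)}$ |
| Polynomial time with a PPAD solver | at least $\sqrt{1-1/\rho}$ |

*Table 1: ReLU autoencoders on the cube with fixed compression ratio $\rho$ and Lipschitz product $L$. The $o(1)$ terms refer to $L\to\infty$ and do not depend on $d$.*

Our contributions are the following.

- We construct a map that rounds all but a $\gamma$ fraction of the coordinates of its input to integers, unless the input reveals a hard-to-find fixed point. Its Lipschitz constant is independent of the dimension and quasi-polynomial in $1/\gamma$ (Theorem 1).
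- We use it to prove the law in Table 1, which is our main result (Theorem 2 and Corollary 1).
- For black-box attacks and large $L$, we extend the law to reconstruction on every compact data set, up to constants and a polylogarithmic term (Theorem 3).
- For models without a decoder, cryptographic assumptions hide the entropy obstruction as well. The bottleneck can then be $d^\varepsilon$ (Theorem 4).

The hard models are constructed, not trained, and the constants are large. The results limit what a general attack can guarantee. They do not predict how attacks perform on a particular trained network.

## 2 Related Work and Background

### 2.1 Invariance-based Attacks and Defenses

UAEs are close to the invariance-based examples of Jacobsen et al. (2019) and Tramèr et al. (2020). The dimension obstruction is classical (DeVore, Howard, and Micchelli 1989). Kvalheim and Sontag (2024) prove a version for data manifolds and show that failures can be confined to a set of small measure. An attacker may still find such a set.

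Cohen et al. (2022) compare Lipschitz autoencoders with metric entropy. In Hilbert space they obtain a worst-case guarantee with a bottleneck proportional to the entropy. Theorem 3 gains a factor $\log L$ against query-bounded attacks, which is impossible in general against unbounded ones.

Garg et al. (2020) showed that computational hardness can help robust classification, and Boyle, LaVigne, and Vaikuntanathan (2019) introduced robust property-preserving hashing. The closest Euclidean constructions are those of Bogdanov et al. (2025) and Bogdanov, Rosen, and Vafa (2026). They compress by a linear map and require integer inputs. On real inputs, the kernel of such a map gives collisions at once. We allow inputs of arbitrary precision.

### 2.2 Hard Fixed-Point Problems

For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm and $\|x\|=|x|/\sqrt n$. The inner product $\langle\cdot,\cdot\rangle$ is normalized like $\|\cdot\|$. Lipschitz constants refer to $|\cdot|$ unless stated otherwise, and $\log$ has base 2.

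Our source of hardness is a theorem of Rubinstein (2016, Theorem 1.4 and Section 3), which builds on Hirsch, Papadimitriou, and Vavasis (1989). See also Babichenko and Rubinstein (2017).

**Fact 1.** *There are constants $\varepsilon_0\in(0,1)$ and $K_0$ such that the following problem is PPAD-hard. Given a $K_0$-Lipschitz map $f:[-1,1]^\lambda\to[-1,1]^\lambda$ that can be evaluated to any precision in polynomial time, find $y$ with $\|f(y)-y\|\le2\varepsilon_0$. If $f$ is a black box, success with probability $2/3$ requires $2^{\Omega(\lambda)}$ queries.*

We call $f$ a *target* and $y$ a *solution*. We extend $f$ to $\mathbb R^\lambda$ by clipping its argument to the cube.

In the language of Sperner's lemma, Fact 1 gives hardness when a small constant fraction of the colors may be missed. Gao et al. (2024) prove that finding even three colors is hard, but at a precision exponentially small in the dimension. We need to remove almost all dimensions while keeping the Lipschitz constant independent of the dimension.

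## 3 Methodology

### 3.1 Attack Formulation

An autoencoder is $\Phi=D\circ E$ with $E:[-1,1]^d\to\mathbb R^k$ and $D:\mathbb R^k\to[-1,1]^d$. Its *ratio* is $\rho=d/k>1$. It has *budget* $L\ge1$ if $\mathrm{Lip}(E)\,\mathrm{Lip}(D)\le L$. ReLU networks have rational weights, and attacks output rational points.

The *error* at $x$ is $\|x-\Phi(x)\|$. Two points form a *UAE pair* if at least one of them is a UAE for the other. The attacker may choose both points, so our hardness results also cover attacks that are handed a reference sample.

**UAEs and Reconstruction Error.** The two notions agree up to a factor 2. Every $x$ is a UAE for the reference $\Phi(x)$, with loss zero. So an input with error $\delta$ gives a UAE pair at distance $\delta$. Conversely, if $x'$ is a UAE for $x$, then

$$\|x-x'\|\le\|x-\Phi(x)\|+\|x'-\Phi(x')\|.\tag{1}$$

**Distance and Mutual Information.** The random-sampling estimator of Hsu et al. estimates $I(Mx;Mx')$ for a Gaussian matrix $M$ with $d'$ rows. For nonzero $x,x'$, this equals $d'\log(1/\sin\angle(x,x'))$, which is at least $d'\log(\|x\|/\|x-x'\|)$. An upper bound on distance is therefore a lower bound on this mutual information.

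### 3.2 Two Baseline Attacks

The two obstructions give two attacks, both by standard arguments.

**Proposition 1.**

*(a) For every autoencoder with ratio at least $\rho$ and budget $L$, a uniformly random input has error greater than $\frac1{10}(30L)^{-1/(\rho-1)}$ with probability at least $1-2^{-d}$.*

*(b) For every ReLU autoencoder with ratio at least $\rho$ and every box $x+[-r,r]^d\subseteq[-1,1]^d$, some $x'$ in the box forms a UAE pair with $x$ at distance at least $r\sqrt{1-1/\rho}$. For rational $x$ and $r$, finding $x'$ is in PPAD.*

*Proof.* See SuppMat 6.1.

Part (b) does not prescribe which of the two points is the reference.

### 3.3 Rounding Algorithm

Rounding to a grid would avoid the dimension obstruction, but rounding is discontinuous. If each jump is replaced by a steep ramp, an attacker can put every coordinate on a ramp. We prevent this by adding an input-dependent perturbation before rounding. It is designed so that keeping many coordinates on the ramps requires solving $f(y)\approx y$. Coordinates that become integers stay fixed, as in partial coloring (Lovett and Meka 2015).

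Fix a rational $\gamma\in(0,1/2]$ and a small absolute constant $c_0$. Put

$$\theta=c_0\gamma^2,\qquad t=\lceil\log(4/\theta^2)\rceil,\qquad N=\lceil64\,t\ln(1/\gamma)/\varepsilon_0\rceil .$$

We apply two scalar functions coordinatewise.

- The wave $\sigma$ is 1-periodic. It equals $-u$ on $[-\frac14,\frac14]$ and $u-\frac12$ on $[\frac14,\frac34]$.
- The staircase $S$ is continuous. It rounds $u$ to the nearest integer when $\operatorname{dist}(u,\mathbb Z+\frac12)\ge\theta$, and is linear on the remaining intervals.

The matrices $A_1,\dots,A_t\in\mathbb R^{d\times\lambda}$ have independent $N(0,1/\lambda)$ entries, rounded to within $1/(8\lambda)$. They are sampled once and are public.

> **Algorithm 1: Rounding map $R$**
>
> **Require:** $z\in\mathbb R^d$, target $f$, matrices $A_1,\dots,A_t$
>
> 1. **for** each of $N$ sweeps, and **for** $j=1,\dots,t$ **do**
> 2. $\qquad y\leftarrow\frac{\lambda}{\theta d}A_j^{\top}\sigma(z)$
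> 3. $\qquad w\leftarrow y-f(y)$
> 4. $\qquad c\leftarrow A_jw$, with each coordinate clipped to $[-\frac18,\frac18]$
> 5. $\qquad z\leftarrow S(z+c)$
> 6. **Return** $z$

### 3.4 Convergence of the Rounding Algorithm

An input to $R$, or to a map built from $R$, is *exceptional* if some call to $f$ during its evaluation has $\|y-f(y)\|<\varepsilon_0$. A rational exceptional input yields a solution: recompute the points $y$ to sufficient precision, clip them, and take the one with the smallest residual.

**Theorem 1.** *There is an absolute constant $C$ such that, if $d\ge\gamma^{-C}\lambda$, the following hold with probability at least $1-\exp(-\gamma^Cd)$ over the matrices.*

1. *$R(z)_i\in[\lfloor z_i\rfloor,\lceil z_i\rceil]$ for all $z$ and $i$.*
2. *$\mathrm{Lip}(R)\le\exp(C\log^4(1/\gamma))$.*
3. *If $z$ is not exceptional, at most $\gamma d$ coordinates of $R(z)$ are not integers.*

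*Proof.* See SuppMat 6.2.

## 4 Performance Guarantees

We use two assumptions, each only where it is named.

- **A.1:** Some problem in PPAD has no randomized polynomial-time algorithm.
- **A.2:** Collision-resistant hash functions exist. Also, some PPAD problem has an efficiently samplable distribution on which every polynomial-time algorithm succeeds with negligible probability.

A.2 implies A.1. It follows from the subexponential hardness of learning with errors (Ajtai 1996; Jawale et al. 2021).

### 4.1 Data Reconstruction on the Cube

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $f$ be a target of dimension $\lambda$ and let $\delta\in(0,1)$. Suppose $\rho=d/k\ge1+\varepsilon$ and $k\ge C\rho^C\lambda$. Put*

$$L=(C/\delta)^{(1+\varepsilon)(\rho-1)}.$$

*A randomized algorithm outputs, with probability $1-O(2^{-\lambda})$, a ReLU autoencoder with bottleneck $k$ and budget $L$ such that every input with error greater than $\delta/2$ yields a solution for $f$. By (1), so does every UAE pair at distance greater than $\delta$. For fixed $\varepsilon$, the construction and the extraction take time polynomial in $d$, $L$ and the lengths of their inputs.*

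*Proof.* See SuppMat 6.4.

The constant $C$ does not depend on $\rho$. For example, a polynomial budget allows a bottleneck of size $d/\log d$ at any fixed accuracy.

Let $\Delta_\rho(L)$ be the supremum of the distances that a randomized polynomial-time attack can guarantee. Here the attack receives the weights of any ReLU autoencoder with ratio at least $\rho$ and budget $L$. It must return a UAE pair at that distance or more with probability at least $3/4$.

**Corollary 1.** *Fix $\rho>1$. If A.1 holds, then*

$$\Delta_\rho(L)=L^{-1/(\rho-1)+o(1)}\qquad(L\to\infty).$$

*If A.1 fails, then $\Delta_\rho(L)\ge\sqrt{1-1/\rho}$ for every $L$. For attacks limited to $2^{o(d)}$ queries to the values and Jacobians of $E$ and $D$, the first formula holds unconditionally.*

*Proof.* The lower bounds are Proposition 1, with $x=0$ and $r=1$ in part (b).

For the upper bound, fix $\varepsilon<\min(1,\rho-1)$. Let $L$ be large and put $\delta=CL^{-1/((1+\varepsilon)(\rho+\varepsilon-1))}$. Given a target, take $k=\Theta(\lambda)$ large enough and $d=\lceil\rho k\rceil$, so that $d/k\le\rho+\varepsilon$. Theorem 2 gives a model with budget $L$. An attack that exceeds distance $\delta$ on it solves the target, which contradicts A.1 by Fact 1.

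A value or Jacobian of this model can be computed from polynomially many values of $f$ (Lemma 3). So a black-box attack that exceeds $\delta$ needs $2^{\Omega(d)}$ queries. Now let $\varepsilon\to0$. ∎

The black-box statement covers the MinMax algorithm with random sampling. Under A.2 one can sample models on which *every* polynomial-time attack exceeds distance $\delta$ only with negligible probability. On these models, efficient UAE augmentation adds only points within $\delta$ of their reference samples.

### 4.2 Data Reconstruction on Arbitrary Data Sets

Let $X\subset\mathbb R^d$ be compact, with Euclidean diameter at most 1. Let $H(\delta)$ be the logarithm of the largest size of a $\delta$-separated subset of $X$. In this subsection, $E$ and $D$ are arbitrary Lipschitz maps between $\mathbb R^d$ and $\mathbb R^k$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for $\delta\in(0,1)$ and $L\ge(C/\delta)^2$.*

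*(a) Suppose $k\le(H(5\delta)-2)/(2\log L)$. There is a distribution on $X$ such that, for every autoencoder with bottleneck $k$ and budget $L$, a sample satisfies $|x-\Phi(x)|>\delta$ with probability at least $3/4$.*

*(b) Suppose $k\ge CH(\delta)/\log L$ and $k\ge(\log L)^C$. There is a family of autoencoders with bottleneck $k$ and budget $L$ on which finding $x\in X$ with $|x-\Phi(x)|>49\delta$, with probability $3/4$, requires $2^{\Omega(k/(\log L)^C)}$ value queries.*

*Proof.* See SuppMat 6.5.

By (1), part (b) also hides UAE pairs in $X$ at Euclidean distance greater than $98\delta$. Since $X$ is arbitrary, these models need not have small networks. The saving of $\log L$ is impossible in general against unbounded attackers. The cube, for example, requires $k=\Omega(d)$ at a small constant relative accuracy, whatever $L$ is.

### 4.3 Representation Learning

For an encoder without a decoder, the analogue of a UAE is a distant input with almost the same code.

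**Theorem 4.** *There is an absolute constant $C$ such that, under A.2, the following holds for every $\varepsilon\in(0,1)$ and all large $d$. One can sample in polynomial time a 1-Lipschitz ReLU network $E:[-1,1]^d\to\mathbb R^k$ with $k\le d^\varepsilon$, such that every polynomial-time attack given the weights has negligible probability of finding $x,x'$ with*

$$|x-x'|_\infty\ge2^{-d^{\varepsilon/4}}\qquad\text{and}\qquad|E(x)-E(x')|\le d^{-C}|x-x'| .$$

*Proof.* See SuppMat 6.6.

A polynomial loss is unavoidable. By the Poincaré inequality, two random inputs typically have codes at distance $O(\sqrt k)$, while their own distance is $\Theta(\sqrt d)$.

## 5 Conclusion

Every ReLU autoencoder on the cube with a bottleneck has distant UAE pairs. If PPAD is hard, no efficient attack can guarantee a better exponent than one random sample achieves. If PPAD is easy, distant pairs can always be found. We leave open whether the factor $L^{o(1)}$ in Corollary 1 can be made constant, and what the best exponent in Theorem 4 is.

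## 6 Supplementary Material

### 6.1 Proof of Proposition 1

**(a)** Rescale the code so that $\mathrm{Lip}(E)\le1$ and $\mathrm{Lip}(D)\le L$. Let $\delta$ be the stated threshold. The codes lie in a ball of radius $\sqrt d$, which is covered by $(3L/\delta)^k$ balls of radius $\delta\sqrt d/L$. Hence the inputs with error at most $\delta$ lie in as many balls of radius $2\delta\sqrt d$.

Each of these balls occupies at most a fraction $(\sqrt{2\pi e}\,\delta)^d\le(5\delta)^d$ of the cube. The total fraction is at most $\big((3L/\delta)^{1/\rho}\,5\delta\big)^d=2^{-d}$.

**(b)** Put $g(u)=\Phi(u)-\Phi(x)$, and assume first that $x$ and $r$ are rational. The image of $g$ lies in finitely many affine subspaces of dimension at most $k$, each of polynomial bit complexity. On each of them, any $k+1$ coordinates satisfy a nontrivial affine relation with coefficients of polynomial bit length.

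Let $\nu=(\eta,\eta^2,\dots,\eta^d)$. Substituting $\nu$ into such a relation gives a nonzero polynomial in $\eta$. So for a small enough $\eta=2^{-\mathrm{poly}}$, no value of $g$ agrees with $\nu$ in $k+1$ coordinates.

Let $u$ be a fixed point of the map that sends $u$ to $u-g(u)+\nu$, clipped to the box. Computing an exact fixed point of a piecewise linear circuit is in PPAD (Etessami and Yannakakis 2010). The set $I=\{i:g_i(u)\ne\nu_i\}$ has at least $d-k$ elements. For each $i\in I$ there is a sign $s_i$ with $u_i-x_i=s_ir$ and $s_i(g_i(u)-\nu_i)<0$.

Now minimize $\tau\ge0$ over points $x'$ of the box in the closed activation region of $u$, subject to

$$x_i'-x_i=s_ir,\quad s_ig_i(x')\le\tau\quad(i\in I),\qquad|g_i(x')|\le\tau\quad(i\notin I).$$

This linear program has value at most $\eta$, and its bit size is bounded independently of $\eta$. Its value is therefore 0 if $\eta=2^{-\mathrm{poly}}$ is small enough.

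An optimal $x'$ has $\|x'-x\|\ge r\sqrt{1-1/\rho}$ and $\langle x'-x,g(x')\rangle\le0$. By compactness, such a point also exists for real $x$ and $r$. Finally,

$$\big(\|x-\Phi(x')\|^2-\|x-\Phi(x)\|^2\big)+\big(\|x'-\Phi(x)\|^2-\|x'-\Phi(x')\|^2\big)=2\langle x'-x,g(x')\rangle .$$

One of the two brackets is thus nonpositive, so $x$ and $x'$ form a UAE pair. ∎

### 6.2 Proof of Theorem 1

Choose $c_0$ so small that, for all $\gamma\le1/2$,

$$\theta\le\tfrac18,\qquad t\ge8,\qquad\theta^2\le\gamma/2,\qquad5t\theta\le\varepsilon_0\gamma/128 .$$

**Lemma 1.** *Under the hypothesis of Theorem 1, and with the probability stated there, the following hold. First, $\|A_jw\|\le3\|w\|$ for all $j$ and $w$. Second, for all $w_1,\dots,w_t$ with $\|w_j\|=1$, all but $\theta^2d$ indices $i$ satisfy*

$$\tfrac14\le\max_j|(A_jw_j)_i|\le t .$$

*Proof.* Consider the matrices before rounding. The standard bound on Gaussian operator norms gives $\|A_jw\|\le2\|w\|$ for all $j$ and $w$, except with probability $te^{-d/8}$.

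For a fixed tuple, the numbers $(A_jw_j)_i$ are independent standard normals. For each $i$, the maximum of their absolute values lies outside $[\frac12,t-1]$ with probability at most

$$0.39^t+2te^{-(t-1)^2/2}\le2^{-t}\le\theta^2/4 .$$

By Chernoff's bound, this happens for more than $\theta^2d/2$ indices with probability at most $e^{-\theta^2d/12}$.

Take a union bound over tuples from an $r$-net of the unit sphere, where $r=\theta/(23\sqrt t)$. There are at most $(3/r)^{\lambda t}$ tuples. This is at most $e^{\theta^2d/24}$ when $C$ is large.

Passing from a net tuple to a nearby tuple changes some entry of row $i$ by more than $1/8$ for at most $256\,tr^2d\le\theta^2d/2$ indices $i$. Rounding the matrices changes each $(A_jw_j)_i$ by at most $1/8$. Both claims follow. ∎

**Range.** The staircase is monotone and maps $[n-\frac18,n+\frac18]$ to the integer $n$. Each round therefore fixes integer coordinates and preserves every interval $[n,n+1]$. This proves part 1.

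**Lipschitz constant.** The adjoint of $A_j$ for the normalized inner products is $\frac\lambda dA_j^\top$, and it has norm at most 3. One round thus has Lipschitz constant at most

$$\frac1{2\theta}\Big(1+\frac{9(1+K_0)}\theta\Big).$$

There are $tN=O(\log^3(1/\gamma))$ rounds. This proves part 2.

**Progress in one sweep.** Suppose the input is not exceptional, and consider one sweep. Let $U_0\supseteq U_1\supseteq\dots\supseteq U_t$ be the successive sets of non-integer coordinates. Let $w_j$ be the vector in line 3 of round $j$, so that $\|w_j\|\ge\varepsilon_0$.

Apply Lemma 1 to the vectors $w_j/\|w_j\|$, and let $Z$ be the set of at most $\theta^2d$ excluded indices. Put

$$G_j=\{i:|(A_jw_j)_i|\ge\|w_j\|/4\}.$$

The sets $G_j$ cover the complement of $Z$.

Fix a round $j$. Write $A=A_j$ and $w=w_j$, and let $z$ be the state before the round. Since $\|f(y)\|\le1$,

$$\langle y,w\rangle=\|w\|^2+\langle f(y),w\rangle\ge-\|w\| .$$

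By line 2, this says

$$-\theta d\,\|w\|\le\sum_i\sigma(z_i)(Aw)_i.\tag{2}$$

We split the sum into three parts.

- If $i\notin U_{j-1}$, then $\sigma(z_i)=0$.
- For $i\in U_{j-1}\setminus U_j$, use $|\sigma|\le\frac14$. The indices outside $Z$ contribute at most $\frac t4|U_{j-1}\setminus U_j|\,\|w\|$. By Cauchy–Schwarz, those in $Z$ contribute at most $\frac34\theta d\|w\|$.
- If $i\in U_j$, then $z_i+c_i$ is within $\theta$ of a half-integer. So $z_i$ is within $\frac14$ of the same half-integer, and $|\sigma(z_i)+c_i|\le\theta$. Replacing $\sigma(z_i)$ by $-c_i$ for these indices changes the sum by at most $3\theta d\|w\|$. Every product $c_i(Aw)_i$ is nonnegative. For $i\in G_j$ we have $|c_i|\ge\varepsilon_0/8$, so the product is at least $\varepsilon_0\|w\|/32$.

Substituting in (2) and dividing by $\|w\|$ gives

$$\frac{\varepsilon_0}{32}|U_j\cap G_j|\le\frac t4|U_{j-1}\setminus U_j|+5\theta d.\tag{3}$$

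Suppose $|U_t|>\gamma d$. Then $\sum_j|U_j\cap G_j|\ge|U_t\setminus Z|\ge|U_t|/2$. Sum (3) over $j$ and use $5t\theta d\le\varepsilon_0|U_t|/128$. This gives

$$|U_0|\ge\Big(1+\frac{\varepsilon_0}{32t}\Big)|U_t| .$$

If more than $\gamma d$ coordinates of $R(z)$ were non-integers, this inequality would hold in all $N$ sweeps. The input would then have more than $e^{N\varepsilon_0/(64t)}\gamma d\ge d$ non-integer coordinates, which is impossible. This proves part 3. ∎

### 6.3 Sparse Recovery and ReLU Implementation

The next lemma uses iterative soft thresholding with decreasing thresholds, as in Chen et al. (2018). We need its Lipschitz constant to grow only as a small power of the inverse accuracy.

**Lemma 2.** *Let $J\ge1$ be an integer and let $\alpha\in(0,1)$ be rational. There is $\zeta=(\alpha/2)^{O(J)}$ such that, for $d\ge1/\zeta$, one can sample a rational matrix $G$ with $\lceil\alpha d\rceil$ rows that has the following properties with probability $1-O(e^{-\zeta d})$. Its operator norm is at most $3/\sqrt\alpha$. For each $\eta\in(0,1)$ there is an efficiently computable map $\mathrm{Rec}$ with*

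$$\mathrm{Lip}(\mathrm{Rec})\le\frac{18}\alpha\Big(\frac4\eta\Big)^{1/J},\qquad\|\mathrm{Rec}(Ge)-e\|\le\eta$$

*for all $e\in[-4,4]^d$ with at most $\zeta d$ nonzero coordinates.*

*Proof.* Put $\mu=\frac13(\alpha/18)^J$ and $s=\lfloor\zeta d\rfloor$, where $\zeta$ is a small constant times $(\mu^2\alpha)^2$. Let $G$ be a normalized Gaussian matrix, finely rounded. With the stated probability, it satisfies the norm bound, and every principal submatrix of $I-G^\top G$ of order at most $4s$ has norm at most $\mu$ (Foucart and Rauhut 2013, Theorem 9.2).

Given $v$, start from $u_0=0$ and iterate

$$u_{j+1}=\mathrm{soft}_{\tau_j}\big(u_j+G^\top(v-Gu_j)\big),\qquad\tau_j=4\mu(3\mu)^j .$$

Here $\mathrm{soft}_\tau(u)=\operatorname{sign}(u)(|u|-\tau)_+$, applied coordinatewise.

For $v=Ge$, we claim that $u_j-e$ has at most $2s$ nonzero coordinates and that $|u_j-e|\le4(3\mu)^j\sqrt s$. This holds for $j=0$.

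In the next step, the argument of $\mathrm{soft}$ is $e+w$, where $w=(I-G^\top G)(u_j-e)$. The restriction of $w$ to any $2s$ coordinates has norm at most $\tau_j\sqrt s$. Hence fewer than $s$ coordinates of $w$ exceed $\tau_j$ in absolute value. The vector $u_{j+1}-e$ is supported on those coordinates and the support of $e$. Its norm is at most $\tau_j\sqrt s+\tau_j\sqrt{2s}\le3\tau_j\sqrt s$, which proves the claim.

Let $\mathrm{Rec}(v)=u_j$ for the first $j$ with $4(3\mu)^j\le\eta$. The Lipschitz constants $\ell_j$ of the iterates satisfy $\ell_{j+1}\le(9/\alpha)(\ell_j+1)$. So $\ell_j\le(18/\alpha)^j=(3\mu)^{-j/J}$, which gives the stated bound. ∎

The following lemma turns a Lipschitz algorithm into a network without a dimension-dependent loss in the Lipschitz constant. Taking a median over shifted grids is a known device; see Fearnley et al. (2021).

**Lemma 3.** *Let $g:[-W,W]^n\to\mathbb R^m$ be $\Lambda$-Lipschitz, with $\Lambda,W\ge1$, and let $\eta\in(0,1)$. Suppose $g$ can be evaluated to $p$ bits in time $\mathrm{poly}(T,p)$. In time $\mathrm{poly}(T,n,m,\Lambda,1/\eta,\log W,\lambda)$ one can sample a ReLU network that, with probability at least $1-2^{-\lambda}$, is $2\Lambda$-Lipschitz and within $\eta$ of $g$ on the box. Its value and Jacobian at a point can be computed from polynomially many values of $g$.*

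*Proof.* **Smoothing.** Extend $g$ by clipping. Let $\bar g(x)=\mathbb E\,g(x+\tau\xi)$, where $\xi$ is standard Gaussian and $\tau=\eta/(2\Lambda\sqrt n)$. Then $\bar g$ is $\Lambda$-Lipschitz and within $\eta/2$ of $g$. Each derivative $\partial_i\bar g(x)=\mathbb E[\xi_i\,g(x+\tau\xi)]/\tau$ is $(\Lambda/\tau)$-Lipschitz.

Fix an inverse-polynomial mesh $h$. Replace the expectation by an average over polynomially many fixed samples, computed with finite precision. This gives a Boolean circuit $F$. By Gaussian concentration and a union bound, with probability at least $1-2^{-\lambda}$ we have $|F-\bar g|\le h^2$ on $h\mathbb Z^n\cap[-W-3,W+3]^n$.

**Interpolation.** Define

$$\tilde g(x)=\int_0^1F\big(h\lfloor x/h+u\mathbf 1\rfloor\big)\,du .$$

This is the continuous piecewise linear interpolant of $F$ on the Kuhn triangulation. On each simplex, column $i$ of its Jacobian is $(F(v+he_i)-F(v))/h$ for an edge $[v,v+he_i]$ of that simplex. This column is within $2h+\Lambda h\sqrt n/\tau$ of $\partial_i\bar g(x)$. For small enough $h$, the map $\tilde g$ is therefore $2\Lambda$-Lipschitz and within $\eta$ of $g$ on the box. It uses $n+1$ values of $F$ on each simplex.

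**Exact computation by a network.** Rescale so that $h=1$. Consider the $2n+1$ shifts $s=j/(2n+1)$, for $0\le j\le2n$. Call $s$ good if every $x_i+s$ is at distance at least $1/(4n+2)$ from $\mathbb Z$. Each coordinate spoils at most one shift, so a majority of the shifts are good.

For a good shift, binary search with steep ramps computes the bits of $b=\lfloor x+s\mathbf 1\rfloor$ exactly. For $u\in[0,1]$,

$$\lfloor x_i+u\rfloor=b_i-1+\mathbf 1[u\ge b_i-x_i]+\mathbf 1[u\ge b_i+1-x_i].$$

Clip these $2n$ thresholds to $[0,1]$ and sort them together with 0 and 1, using min and max gates. Consider consecutive values $u'\le u''$, and put $\omega=u''-u'$.

Each indicator is constant on $(u',u'')$. For the threshold $a$, its product with $\omega$ is $\min(\omega,(u''-a)_+)$. The product of $\omega$ with a bit of $b$ is the minimum of the two. On bits scaled by $\omega$, AND is the minimum and NOT is subtraction from $\omega$. A ReLU network can therefore run the Boolean circuit and output $\omega F(\lfloor x+u\mathbf 1\rfloor)$.

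Summing over the intervals gives $\tilde g(x)$ for every good shift. The coordinatewise median over all shifts then equals $\tilde g(x)$. Finally, precompose with clipping to the box. ∎

### 6.4 Proof of Theorem 2

The encoder extracts digits with $R$ and packs them by interleaving, an idea discussed by Shannon (1949). It also sends a short linear sketch that repairs the blocks in which rounding was incomplete.

We write $P\lesssim Q$ if $P\le C_1^{\rho}Q$ for a constant $C_1$ depending only on $\varepsilon$. Put

$$J=\lceil12/\varepsilon^2\rceil,\quad a=\lceil\rho(J+2)\rceil,\quad\alpha=\frac1{\rho(J+2)},\quad B=\lceil(8/\delta)^{1/J}\rceil .$$

Take $\zeta$, $G$ and $\mathrm{Rec}$ from Lemma 2 with $\eta=\delta/8$. Take $R$ from Theorem 1 with $\gamma=\zeta/(aJ)$.

Since $1/\gamma\le(2\rho)^{O(J^2)}$, the assumption $k\ge C\rho^C\lambda$ makes both results applicable, with failure probability $O(2^{-\lambda})$. Moreover, $K=\mathrm{Lip}(R)$ is quasi-polynomial in $\rho$, so $(1+K)^J\lesssim1$.

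**Digits.** Set $r_0=x$. For $j=1,\dots,J$, let

$$q_j=R(Br_{j-1}),\qquad r_j=Br_{j-1}-q_j .$$

Then $q_j\in[-B,B]^d$ and $r_j\in[-1,1]^d$. The vector $z=\sum_jB^{-j}q_j$ satisfies $|z-x|_\infty\le B^{-J}\le\delta/8$. As functions of $x$, we have $\mathrm{Lip}(q_j)\lesssim B^j$ and $\mathrm{Lip}(z)\lesssim1$.

**Packing.** Split the coordinates into blocks of length $a$, padding the last block with zeros. Put $M=\lceil(2B+1)^{a/J}\rceil$ and $\beta=2M\ge B$. Choose an injection

$$\pi:\{-B,\dots,B\}^a\to\{0,\dots,M-1\}^J .$$

It is $M$-Lipschitz for the sup norms. Extend it to $\mathbb R^a$ with the same constant by McShane's formula, applied to each output coordinate. Applying $\pi$ block by block, define

$$y=\sum_{j=1}^J\beta^{-j}\pi(q_j).$$

Since $\beta^{-j}MB^j\le B$, we have $\mathrm{Lip}(y)\lesssim B$.

**Unpacking.** Consider two strings of integer digits for one block that first differ at level $j$. Their values of $y$ and $z$ satisfy

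$$|\Delta y|_\infty\ge\beta^{-j}\Big(1-\frac{M-1}{\beta-1}\Big)\ge\frac{\beta^{-j}}2,\qquad|\Delta z|_\infty\le4B^{1-j}.$$

On integer strings, the map $y\mapsto z$ is therefore well defined. Its sup-norm Lipschitz constant is at most

$$\Lambda=8B(\beta/B)^J\lesssim B^{a-J+1}.$$

Extend it by McShane's formula, clip its values to $[-2,2]$, and apply it block by block, discarding the padding. Call the result $U$. Then $\mathrm{Lip}(U)\lesssim\Lambda$.

**Repair.** The residual $e=z-U(y)$ lies in $[-4,4]^d$ and has $\mathrm{Lip}(e)\lesssim\Lambda B$. Define

$$E(x)=\big(y,\;Ge/\Lambda\big),\qquad D(y,v)=\mathrm{clip}_{[-1,1]}\big(U(y)+\mathrm{Rec}(\Lambda v)\big).$$

The code length is at most

$$J\lceil d/a\rceil+\lceil\alpha d\rceil\le\frac{J+1}{J+2}\,k+J+1\le k .$$

We have $\mathrm{Lip}(E)\lesssim B$ and $\mathrm{Lip}(D)\lesssim\Lambda\delta^{-1/J}$. Since $B^J\le2^{J+3}/\delta$,

$$\mathrm{Lip}(E)\,\mathrm{Lip}(D)\lesssim\delta^{-(a-J+3)/J}\le\delta^{-(\rho-1+6\rho/J)}.$$

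The assumption $\rho\ge1+\varepsilon$ gives $\rho\le2(\rho-1)/\varepsilon$. So the exponent is at most $(1+\varepsilon)(\rho-1)$, and the hidden factor is at most $(C_1^{2/\varepsilon})^{\rho-1}$. For large $C$, the product of the two Lipschitz bounds is at most $L/4$.

**Error.** Suppose $x$ is not exceptional. By Theorem 1, at most $J\gamma d$ blocks contain a non-integer digit. On every other block, $e$ vanishes. Thus $e$ has at most $aJ\gamma d=\zeta d$ nonzero coordinates, and Lemma 2 gives

$$\|D(E(x))-x\|\le\|\mathrm{Rec}(Ge)-e\|+\|z-x\|\le\delta/4 .$$

**Implementation.** The tables for $\pi$ and $U$ have at most $(2B+1)^{aJ}$ entries, which is polynomial in $L$. Apply Lemma 3 to $E$, and to $D$ on a box containing a unit neighborhood of all codes. Use an accuracy inverse-polynomial in $L/\delta$, and clip the decoder's output to the cube.

The resulting networks have budget $L$, and their error is at most $\delta/2$ at every non-exceptional input. An input with larger error is exceptional and yields a solution. ∎

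### 6.5 Proof of Theorem 3

**(a)** Use the uniform distribution on a largest $5\delta$-separated subset of $X$. Normalize so that $\mathrm{Lip}(E)\le1$ and $\mathrm{Lip}(D)\le L$. Cover $E(X)$ by $(3L/\delta)^k\le L^{2k}$ balls of radius $\delta/L$.

Two points with $|x-\Phi(x)|\le\delta$ and codes in the same ball are within $4\delta$ of each other. So at most $L^{2k}\le2^{H(5\delta)}/4$ of the separated points are reconstructed to within $\delta$.

**(b)** We first map $X$ into a cube in a way that tolerates constant error. This adapts the extension argument of Cohen et al. (2022), using the random features of Rahimi and Recht (2007). Distances in the intermediate cube are measured by $\|\cdot\|$.

Let $P$ be a largest $\delta$-separated subset of $X$, and put $r=16\delta$. For standard Gaussian vectors $g_1,\dots,g_m$, define

$$\psi(p)=\big(\cos(g_i\cdot p/r),\ \sin(g_i\cdot p/r)\big)_{i\le m}\in[-1,1]^{2m}.$$

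Then $\|\psi(p)-\psi(p')\|^2$ is the average of the terms $1-\cos(g_i\cdot(p-p')/r)$. Each term has mean $1-e^{-|p-p'|^2/(2r^2)}$ and is at most $(g_i\cdot(p-p'))^2/(2r^2)$.

Suppose $m\ge C_2(H(\delta)+1)$ for a large absolute constant $C_2$. Hoeffding's inequality, a chi-square tail bound and a union bound give a choice of the $g_i$ such that, for all $p,p'\in P$,

$$\|\psi(p)-\psi(p')\|\le|p-p'|/r,\qquad|p-p'|\ge r\ \Rightarrow\ \|\psi(p)-\psi(p')\|\ge\tfrac12.\tag{4}$$

By Kirszbraun's theorem and clipping, $\psi$ extends from $P$ to a $(1/r)$-Lipschitz map $E_0:\mathbb R^d\to[-1,1]^{2m}$.

Let $Y$ be the set of points within $1/8$ of $\psi(P)$. For $y\in Y$, choose $\varphi(y)\in P$ with $\|y-\psi(\varphi(y))\|\le1/8$. If $\|y-y'\|<1/4$, then (4) gives $|\varphi(y)-\varphi(y')|<r$. Otherwise this distance is at most $1\le4\|y-y'\|$. Hence

$$|\varphi(y)-\varphi(y')|\le16\max(\delta,\|y-y'\|).$$

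So $\varphi$ is 16-Lipschitz on a maximal $\delta$-separated subset of $Y$. Its Kirszbraun extension $D_0$ from that subset is within $32\delta$ of $\varphi$ on $Y$.

Let $x\in X$, and take $p\in P$ within $\delta$ of $x$. If $\|y-E_0(x)\|\le1/16$, then $\|y-\psi(p)\|\le1/8$. So $y\in Y$, and (4) gives $|\varphi(y)-p|<16\delta$. We have shown

$$\|y-E_0(x)\|\le\tfrac1{16}\ \Rightarrow\ |D_0(y)-x|\le49\delta.\tag{5}$$

Also, $\mathrm{Lip}(E_0)\,\mathrm{Lip}(D_0)\le1/\delta\le\sqrt L$.

Now let $\rho$ be the largest even integer at most $c\log L$, for a small absolute constant $c$. Put $m=\rho k/2$ and $\lambda=\lfloor k/(\log L)^{C-1}\rfloor$. For large $C$, the assumptions give $\rho\ge2$, $m\ge C_2(H(\delta)+1)$, and the condition on $k$ in Theorem 2.

Between $E_0$ and $D_0$, insert the maps $E$ and $D$ of SuppMat 6.4, before their conversion to networks. Use dimension $2m$, parameter $\varepsilon=1/2$ and accuracy $1/8$. Their budget is $2^{O(\rho)}\le\sqrt L$, so the total budget is $L$.

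By (5), any $x\in X$ with $|x-\Phi(x)|>49\delta$ makes $E_0(x)$ exceptional. The maps $E_0$ and $D_0$ do not depend on $f$, and one query to the model makes $O(\log^3\rho)=O(\lambda)$ calls to $f$. Fact 1 gives the lower bound $2^{\Omega(\lambda)}$. ∎

### 6.6 Proof of Theorem 4

We round the input on many shifted grids and select a short list of the results by a tournament. The map $R$ breaks ties. An expander prevents failures from accumulating, as in fault-tolerant circuits (Pippenger 1985).

**Lemma 4.** *There is an absolute constant $C_3$ with the following property. Let $m$ be a power of 4 with $C_3\lambda\le m\le d$. With probability $1-O(2^{-\lambda})$ one can construct efficiently computable weights $p_1,\dots,p_m:\mathbb R^d\to[0,1]$, each $d^{C_3}$-Lipschitz, and labels $v_j(x)\in\mathbb Z^d$, such that:*

1. *On $\{p_j>0\}$, the label $v_j$ is locally constant and $|v_j(x)-x|_\infty<2$.*
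2. *If $x$ is not exceptional, at least $3m/4$ of the weights equal 1.*

*A label of weight at least $\tau$ is computable in time polynomial in the input size and $\log(1/\tau)$.*

*Proof.* **Initial nodes.** Let $n$ be a power of 4 with $8d\le n<32d$. For $0\le s<n$, create a node with

$$p_s(x)=\min\Big(1,\ n\min_i\operatorname{dist}\big(x_i-\tfrac sn,\mathbb Z\big)\Big),\qquad v_s(x)=\big\lfloor x-\tfrac sn\mathbf 1\big\rfloor .$$

Call a node *bad* if its weight is less than 1. Each coordinate makes at most two nodes bad, so at most a quarter of the nodes are bad. Property 1 holds.

**One layer.** A layer is a list of ordered pairs $(a,b)$ of current nodes, and each pair becomes a new node. Form the vector with entries $\mathrm{clip}_{[0,1]}(\frac12+p_b-p_a)$, and apply $R$ to it with $\gamma=1/300$.

Let $r\in[0,1]$ be the output entry for $(a,b)$. The new node has weight

$$\min\big((1-2r)_+,\,2p_a\big)+\min\big((2r-1)_+,\,2p_b\big).$$

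It inherits the label of $a$ if $r<\frac12$, and that of $b$ if $r>\frac12$.

A new weight of at least $\tau>0$ forces $|r-\frac12|\ge\tau/2$, and it forces the chosen parent to have weight at least $\tau/2$. This preserves property 1. It also shows that labels can be traced back with the stated precision.

Suppose $r=0$ and one parent has weight 1. Since $R$ fixes integers, the input entry was less than 1, so $p_b-p_a<\frac12$. Hence $p_a>\frac12$, and the new weight is 1. The case $r=1$ is symmetric. For a non-exceptional input, the new bad fraction is therefore at most $\gamma$ plus the fraction of pairs with two bad parents.

**One phase.** Suppose there are $n'$ nodes, where $n'>m$ is a power of 4, and the bad fraction is $\beta\le1/4$. Use the $8n'$ directed edges of the Margulis–Gabber–Galil graph as the first layer. This graph is 8-regular, with nontrivial eigenvalues at most $5\sqrt2$ (Hoory, Linial, and Wigderson 2006, Section 8). The fraction of edges with two bad ends is at most

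$$\beta^2+\tfrac{5\sqrt2}8\beta(1-\beta)\le0.23 .$$

Follow it with five layers of disjoint pairs. Each halves the number of nodes and raises the bad fraction by at most $\gamma$. We end with $n'/4$ nodes and a bad fraction of at most $0.23+6\gamma=1/4$.

Repeat until $m$ nodes remain. There are $O(\log d)$ layers, each with an absolute Lipschitz constant, so the weights are $d^{O(1)}$-Lipschitz. The layer sizes are powers of 2, are at least $m$, and each occurs a bounded number of times. The failure probabilities from Theorem 1 thus sum to $O(2^{-\lambda})$. ∎

**The encoder.** Put $J=\lceil d^{\varepsilon/4}\rceil+2$, and take $m,b=\Theta(d^{\varepsilon/4})$ with $m$ a power of 4. By A.2 and Fact 1, sample a hard target of dimension $\lambda=d^{\Omega(\varepsilon)}$ with $C_3\lambda\le m$. Also sample a collision-resistant hash function $h$ from $\{-2^{J+1},\dots,2^{J+1}\}^d$ to $\{\pm1\}^b$. On $[-2^J,2^J]^d$, define

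$$F(u)=\big(p_j(u)\,h(v_j(u))\big)_{j\le m},$$

where a block is zero if its weight is zero.

Each coordinate of $F$ is $\pm p_j$, and its sign can change only where $p_j=0$. So $F$ is $d^{O(1)}$-Lipschitz. Lemma 3 gives a ReLU network $\tilde F$ within $1/2$ of $F$, with Lipschitz constant at most some $\Lambda=d^{O(1)}$. The encoder

$$E(x)=\frac1{J\Lambda}\big(2^{-i}\tilde F(2^ix)\big)_{i=1}^J$$

is 1-Lipschitz. It has $Jmb\le d^\varepsilon$ outputs for large $d$.

**Security.** Let $r=|x-x'|_\infty\ge2^{2-J}$. Since $r\le2$, there is $i\in\{1,\dots,J\}$ with $4\le2^ir\le8$. If $2^ix$ or $2^ix'$ is exceptional, we obtain a solution for $f$.

Otherwise, by property 2, some node has weight 1 at both points. By property 1, its two labels differ. If their hashes agree, we obtain a collision of $h$. If not, the two values of $F$ are at distance at least 2, so those of $\tilde F$ are at distance at least 1. Then

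$$|E(x)-E(x')|\ge\frac r{8J\Lambda}\ge\frac{|x-x'|}{8J\Lambda\sqrt d}>d^{-C}|x-x'|$$

for an absolute constant $C$.

A successful attack therefore yields, in polynomial time, a solution for $f$ or a collision of $h$. By A.2, both have negligible probability. ∎
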